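# The Minimax Regret of Payment-free Communication for Federated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing protocols for incentivized federated linear bandits reach near-optimal regret by paying clients to upload. Data can also serve as an incentive, but the known result on this option is negative, and it concerns sharing costs that no amount of data can cover. We ask how much regret is unavoidable without money at ordinary costs. Consider $N$ clients, dimension $d$, horizon $T\ge Nd^2$, Gaussian noise, the determinant-ratio valuation of Wei et al. (2023), and a cost $D\le \mathrm{poly}(T)$ per upload. We prove that the minimax regret of payment-free protocols is
$$\widetilde\Theta\Big(\big(d+\sqrt{\min\{N,1+D\}}\big)\sqrt T\Big).$$
Hence centralized regret is attainable without money exactly when $\min\{N,D\}=\widetilde O(d^2)$. The optimal protocol releases noisy data and pays for uploads by reducing the noise. Withholding is necessary: over long horizons, every payment-free protocol that broadcasts all it collects has regret $\widetilde\Omega(\sqrt{d\min\{N,1+D\}T})$.

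## 1 Introduction

Federated bandit learning lets distributed clients pool their observations through a server. For linear bandits, pooling reduces the total regret from $\widetilde O(d\sqrt{NT})$ to $\widetilde O(d\sqrt T)$ (Wang et al., 2020; Li and Wang, 2022; He et al., 2022). Wei et al. (2023) introduced a version in which a client uploads only if its sharing cost is covered. The client values the data it receives by the relative increase in the determinant of its covariance matrix.

They proposed two mechanisms. The payment-free one offers only data, and they showed that it can suffer regret $\Omega(d\sqrt{NT})$. The other adds money and attains $\widetilde O(d\sqrt T)$. However, the negative result requires almost all costs to exceed $(1+T/d)^d$, a bound on the value of all the data that will ever be collected. The costs in their experiments are at most $100$. For a consortium that cannot transfer money, such as a group of hospitals, the relevant question is therefore open: *what is the best regret that data alone can buy, as a function of the sharing cost?*

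The question poses three challenges. First, participation can unravel, since each refusal makes the exchange less attractive to everyone else. We show that a client refuses only if it already owns a sizable share of the data on offer. Refusals thus form a geometric chain, which must be short. Second, a server that broadcasts everything has nothing left to pay with. We let the server keep part of the precision of its data in reserve, and we spread the payments so that this reserve never runs out. Third, who uploads depends on past rewards, which invalidates the usual confidence sets. We restore them by splitting each reward into two independent halves.

The table summarizes the results for $D\le\mathrm{poly}(T)$, with $m=\min\{N,1+D\}$.

| Protocol | Money | Regret |
|---|---|---|
| Payment-efficient (Wei et al., 2023) | $O((1+D)N^2d\log T)$ | $\widetilde O(d\sqrt T)$ |
| No communication | 0 | $\widetilde O(d\sqrt{NT})$ |
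| Barter (Theorem 3) | 0 | $\widetilde O(d\sqrt{mT})$ |
| Any full-disclosure protocol, large $T$ (Theorem 4) | 0 | $\widetilde\Omega(\sqrt{dmT})$ |
| Rationing (Theorem 5) | 0 | $\widetilde O((d+\sqrt m)\sqrt T)$ |
| Any protocol (Theorem 6) | 0 | $\Omega((d+\sqrt m)\sqrt T)$ |

## 2 Related Work

**Federated Bandit Learning.** Determinant-based triggers give near-optimal regret with little communication, both in synchronous (Wang et al., 2020) and in asynchronous systems (Li and Wang, 2022; He et al., 2022). He et al. (2022) pointed out that partial uploads break the standard concentration argument. Their remedy keeps every client's unshared data small, which is impossible when clients may refuse. We instead use Gaussian data splitting from post-selection inference (Rasines and Young, 2021; Leiner et al., 2021). Our lower bound for full disclosure adapts the multi-scale constructions of Li et al. (2019) and Ruan et al. (2021).

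**Incentivized Federated Learning.** The closest work is Wei et al. (2023), whose valuation, participation constraint and coalition search we adopt. Wei et al. (2024) make the payments truthful, and Pavamana and Singh (2026) price information in multi-player bandits. Without money, Barnea et al. (2026) sustain collaboration in Bayesian multi-armed bandits as an equilibrium, in a model with no sharing cost.

For one-shot learning, Sim et al. (2020) value data by information gain and reward parties with noise-injected data. Karimireddy et al. (2022) and Hakim et al. (2026) tie what an agent receives to what it contributes. We borrow the idea of noisy rewards, in the gradual form of Whitehouse et al. (2022). The new difficulty is that the same clients must be paid repeatedly while their data stay accurate enough for low regret.

## 3 Preliminaries

### 3.1 Federated Bandit Learning

At step $t\in[T]$, client $i_t\in[N]$ picks $x_t$ from a compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. It observes $y_t=x_t^\top\theta_\star+\eta_t$, where $\|\theta_\star\|\le1$ and the $\eta_t$ are independent $\mathcal N(0,1)$. An instance consists of $\theta_\star$ and an arbitrary sequence $(i_t,\mathcal A_t)_{t\le T}$, both fixed in advance and unknown to the learners. The regret is $R_T=\sum_t r_t$, with $r_t=\max_{x\in\mathcal A_t}(x-x_t)^\top\theta_\star$. The communication cost $C_T$ counts transmitted scalars.

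We assume $d,N\le T$ and $T\geq2$. Tildes hide powers of $L=1+\log(1+T)$. For positive semi-definite $M$, write
$$F(M)=\log\det(I+M).$$
The Gram matrix of a set of samples is $\sum_s x_sx_s^\top$. We use the following Gram matrices and omit their time index.

| Notation | Samples |
|---|---|
| $O_i$ | collected by client $i$ |
| $A_i$ | collected by client $i$ and not yet uploaded |
| $G$ | uploaded by any client |
| $G_{-i}$ | uploaded by clients other than $i$ |

Note that $O_i+G_{-i}=G+A_i$. We also write $A_S=\sum_{i\in S}A_i$, $\bar G=I+G$ and $z_i=F(G+A_i)$.

### 3.2 Payment-free Federated Bandits

The server may release a sample with added noise. Let $Y_s(w)=wy_s+B_s(w)$ for $w\in[0,1]$, where the $B_s$ are independent standard Brownian bridges. Then
$$W_s(w)=Y_s(w)-w\,x_s^\top\theta_\star$$
is a standard Brownian motion. A client holds sample $s$ at *precision* $w$ if it is given $x_s$ and $Y_s$ on $[0,w]$. This is equivalent to one observation with noise variance $1/w$. Client $i$'s covariance matrix is therefore $V_i=I+\sum_s w_{i,s}x_sx_s^\top$, where $w_{i,s}$ is its precision for sample $s$. Its own samples have precision $1$.

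Client $i$ has a sharing cost $D_i^p\in[0,D]$. Throughout,
$$\kappa=1+D,\qquad \gamma=1+\log\kappa,\qquad m=\min\{N,\kappa\}.$$

**Definition 1 (Payment-free Protocol).** After each step the server may run an exchange. A set $S$ of clients with $A_i\neq0$ upload their unshared samples. The server then raises any clients' precisions on any uploaded samples, changing $V_i$ to $V_i'$. The exchange must be *individually rational*:
$$\det(V_i')/\det(V_i)-1\ \ge\ D_i^p\qquad\text{for all } i\in S. \tag{1}$$
The server's decisions depend on the past pairs $(i_s,x_sx_s^\top)$, the uploaded samples, and random coins. A client's arm depends on its own history and arm set, the data released to it, and random coins.

Eq. (1) is the participation constraint of Wei et al. (2023), with no payment and with regularizer $\lambda=1$. As in their model, Gram matrices are disclosed for free, and a client's only decision is whether to accept an exchange.

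**Definition 2 (Full Disclosure).** A protocol has *full disclosure* if every uploaded sample is immediately released to all clients at precision $1$.

The protocols of Wei et al. (2023) have full disclosure. Let $R^\star$ be the minimax expected regret of payment-free protocols when all costs equal $D$. Let $R^\star_{\rm full}$ be the same quantity for payment-free protocols with full disclosure.

## 4 Methodology

We first give a learning framework and then two incentive mechanisms that plug into it. All proofs are in the appendices.

### 4.1 A General Framework

Each reward is split into a *local half* $y_s-Y_s(1/2)$ and a *sealed half* $Y_s(1/2)$, whose noises are independent. The collecting client uses the local half at once. Nobody uses the sealed half before it is uploaded.

Client $i$ has a level $w_i\in[1/4,1/2]$, set by the mechanism, and computes
$$\hat V_i=I+\tfrac12O_i+w_iG,\qquad 
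\hat\theta_i=\hat V_i^{-1}\Big(\sum_{s:\,i_s=i}x_s\big(y_s-Y_s(\tfrac12)\big)+\sum_{s\text{ uploaded}}x_sY_s(w_i)\Big).$$

> **Algorithm 1: Framework.** For $t=1,\dots,T$, with $i=i_t$:
>
> 1. **[Client $i$]** Play $x_t\in\arg\max_{x\in\mathcal A_t}x^\top\hat\theta_i+\alpha_i\|x\|_{\hat V_i^{-1}}$, where $\alpha_i=1+\sqrt{\log\det\hat V_i+6L}$.
> 2. **[Client $i$]** Compute $\phi_t=F(G+A_i+x_tx_t^\top)-F(G+A_i)$. Then update the local statistics.
> 3. If client $i$'s values of $\phi$ since the last round sum to at least $1/N$, start a *round*:
>    - **[All clients → Server]** Report $A_j$.
>    - **[Server]** Run the incentive mechanism and carry out the resulting exchange.

Every message needs only $O(d^2)$ scalars. An uploader sends the sums of $x_sY_s(1/2)$ and $x_sy_s$ over its batch. Given these, the process $w\mapsto\sum_sx_sY_s(w)$ on $[0,1/2]$ is a Brownian bridge whose law does not involve $\theta_\star$, so the server can sample it. Downloads consist of such sums and their Gram matrices, with the recipient's own samples summed separately.

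### 4.2 Barter Incentive Mechanism

Call a nonempty set $S$ of clients with $A_i\ne0$ *stable* if Eq. (1) holds when $S$ uploads and the new samples are released at the precisions currently in force. A member's gain increases with $S$. Repeatedly deleting unwilling clients therefore finds the largest stable set, if there is one. This is the payment-free search of Wei et al. (2023, Algorithm 2).

The *barter mechanism* lets the largest stable set upload until no stable set remains. It has full disclosure, and the estimators use $w_i=1/2$.

**Theorem 3 (Regret of Barter).** *Algorithm 1 with the barter mechanism satisfies*
$$\mathbb E R_T=O\big(d\sqrt{mT}\,L^{3/2}\big),\qquad C_T=O(N^2d^3mL^2).$$

Thus the original payment-free search gives near-optimal regret for bounded costs, whatever the number of clients and their order of arrival. For larger costs, the product of $d$ and $m$ cannot be avoided under full disclosure.

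**Theorem 4 (Sub-optimality of Full Disclosure).** *Let $J\ge1$ and $9\le n\le N$ be integers with $\kappa\ge21\,d^{1/J}n$ and $T\ge Jd^2n^J$. Then*
$$R^\star_{\rm full}=\Omega\big(\sqrt{dnT}/\log^2(dn)\big),$$
*even when every arm set has the form $\{\pm v_t\}$.*

With $J=1$, this gives $\widetilde\Omega(\sqrt{dNT})$ whenever $N\geq9$, $\kappa\ge21dN$ and $T\ge Nd^2$. With $J=\lceil\log(ed)\rceil$ and $n=\lfloor m/58\rfloor$, it gives $\widetilde\Omega(\sqrt{dmT})$ for all $T\ge Jd^2m^J$. (If this $n$ is below $9$, the bound follows from Theorem 6.)

### 4.3 Rationing Incentive Mechanism

Under full disclosure, every upload must multiply the server's determinant by $\kappa$, so the clients wait anew in every direction. The *rationing mechanism* instead gives client $i$ the others' uploaded samples only at precision $w_i$, initially $1/4$. Hence $V_i=I+O_i+w_iG_{-i}$. Once $G$ is large in many directions, a small increase in $w_i$ is worth a large determinant ratio, and the server can buy uploads individually.

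This fails for a client whose own data dwarf the server's. Set
$$\epsilon=\frac1{8L},\qquad H=128\gamma L^3,\qquad q=\lceil4H\rceil .$$
Call client $i$ *dominant* if $z_i\ge H$ and $F(O_i)\ge(1-\epsilon)z_i$. Two dominant clients of similar size are willing to barter with each other, so few of them remain after a round. We measure client $i$'s unshared data by $a_i=\min\{1,\operatorname{tr}(\bar G^{-1}A_i)\}$.

> **Algorithm 2: Rationing Incentive Mechanism.** Repeat the following, updating all quantities after each upload.
>
> 1. **Barter.** If there is a stable set, the largest one uploads.
> 2. **Purchase.** Otherwise, if $F(G)\ge H$ and the $a_i$ of the non-dominant clients sum to at least $2q$:
>    - Greedily form $q$ disjoint groups of non-dominant clients with $a_i>0$, each with $\sum a_i\in[1,2)$.
>    - Let $S$ be the group that minimizes $\sum_{i\in S}e^{8Lw_i}$.
>    - Set $\delta=\frac1d\big\lceil 8\gamma L^2d/F(G)\big\rceil$. Each $i\in S$ uploads, and its level $w_i$ increases by $\delta$.
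> 3. Otherwise, stop.

Each client uploads at most once in this loop. The loop uses only Gram matrices, so the server can simulate it and then perform all its uploads as one exchange. The choice of group is the exponential-potential rule of online load balancing (Aspnes et al., 1997).

**Theorem 5 (Regret of Rationing).** *Algorithm 1 with the rationing mechanism is a payment-free protocol, and all levels stay at most $1/2$. It satisfies*
$$\mathbb E R_T=O\Big(\big(d\sqrt\gamma\,L^{5/2}+\gamma\sqrt m\,L^{9/2}\big)\sqrt T\Big),\qquad C_T=O\big(\gamma N^2d^2(d+m)L^5\big).$$
*It also satisfies $\mathbb ER_T=O(d\sqrt{NT}\,L)$.*

### 4.4 Optimality

**Theorem 6 (Lower Bound).** *For $T\ge Nd^2$,*
$$R^\star=\Omega\Big(\big(d+\min\{d,\lceil\gamma/L\rceil\}\sqrt m\big)\sqrt T\Big).$$

**Corollary 7 (Minimax Regret).** *Let $T\ge Nd^2$. If $D\le\mathrm{poly}(T)$, then*
$$R^\star=\widetilde\Theta\big((d+\sqrt m)\sqrt T\big).$$
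*If $N\ge d^2$, then for every $D\ge0$,*
$$R^\star=\widetilde\Theta\big((d+\min\{d,\gamma\}\sqrt m)\sqrt T\big).$$

The first claim follows from Theorems 5 and 6 because $\gamma=O(L)$. For the second, either $\kappa<N$ and $\gamma\le L$, or $m=N\ge d^2$ and $d\sqrt\gamma\le\gamma\sqrt m$.

For $N\ge d^2$, the regret thus passes through four regimes as the cost grows. Up to logarithmic factors, it is $d\sqrt T$ until $D\approx d^2$, then $\sqrt{DT}$ until $D\approx N$, and then $\sqrt{NT}\log D$. It reaches the rate $d\sqrt{NT}$ of Wei et al.'s negative result only when $\log D\approx d$.

The advantage of withholding is polynomial. For $N=d^2$, $D=21d^3$ and $T\ge d^4$, rationing has regret $\widetilde O(d\sqrt T)$, while $R^\star_{\rm full}=\widetilde\Omega(d^{3/2}\sqrt T)$.

## 5 Conclusion

We determined the minimax regret of payment-free federated linear bandits up to logarithmic factors. The result covers all polynomial costs, and all costs when $N\ge d^2$. Barter alone is near-optimal for bounded costs, and rationing extends this to costs of order $d^2$.

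The results assume Gaussian noise and the per-exchange participation constraint of Wei et al. (2023). They do not address clients who plan ahead or misreport. The logarithmic factors are large and have not been optimized. Two gaps remain. For super-polynomial costs with $N<d^2$, our bounds can differ by a factor $\sqrt\gamma$. Under full disclosure with general arm sets and long horizons, we only place the minimax regret between $\sqrt{d(d+m)T}$ and $d\sqrt{mT}$.

## Appendix A. Technical Lemmas

**Lemma 8.** *Let $M,P,Q$ be positive semi-definite.*

*(a) $F$ is monotone and concave. If $P\preceq Q$, then $F(Q+M)-F(Q)\le F(P+M)-F(P)$. In particular, $F$ is subadditive.*

*(b) $I+P+M\preceq e^{F(P+M)-F(P)}(I+P)$.*

*(c) $\log(1+\operatorname{tr}M)\le F(M)\le d\log(1+\operatorname{tr}M/d)\le\operatorname{tr}M$.*

*(d) If $\operatorname{tr}M\le T$ and $0\le w\le w'\le1$, then $F(w'M)-F(wM)\ge(w'-w)F(M)/L$.*

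*Proof.* Parts (a)–(c) are standard; see Lemmas 10 and 12 of Abbasi-Yadkori et al. (2011) for the determinant–trace bound and for (b). For (d), let $a$ be an eigenvalue of $M$ and put $u=\log(1+a)\le L-1$. Then
$$\log\frac{1+w'a}{1+wa}\ge(w'-w)\frac a{1+a}=(w'-w)(1-e^{-u})\ge(w'-w)\frac u{1+u}\ge (w'-w)\frac uL.$$
Sum over the eigenvalues. ∎

By (c), $F\le dL$ for the Gram matrix of any set of samples.

**Lemma 9 (Theorem 2 of Abbasi-Yadkori et al., 2011).** *Suppose the regressors $X_k$ are predictable, and the responses are $X_k^\top\theta_\star$ plus adapted, conditionally 1-sub-Gaussian noise, where $\|\theta_\star\|\le1$. Let $V_k=I+\sum_{j\le k}X_jX_j^\top$, and let $\hat\theta_k$ be the ridge estimator. With probability at least $1-\zeta$, for all $k$,*
$$\|\hat\theta_k-\theta_\star\|_{V_k}\le1+\sqrt{\log\det V_k+2\log(1/\zeta)}.$$

The next lemma is the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24).

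**Lemma 10 (Isolated Clients).** *Let $k\le d$, $n\le N$ and $\tau=\lfloor T/n\rfloor\ge k^2$. Let $n$ clients play $\tau$ steps each, in round-robin order, with arm set $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$. Let the remaining steps have arm set $\{0\}$, and let all costs equal $D$. Suppose that one of the following holds:*

1. *$n=1$;*
2. *$k=1$ and $n<\kappa$;*
3. *$kL\le\log\kappa$.*

*Then every payment-free protocol has expected regret at least $k\sqrt{nT}/6$ for some $\theta_\star$.*

*Proof.* We first show that no client ever receives another client's data. Case 1 is clear. In case 2, after $t\le n\tau$ steps each of the $n$ clients owns $c\ge\lfloor t/n\rfloor$ samples. Its determinant ratio is therefore at most $(1+t)/(1+c)\le n<\kappa$. In case 3, the ratio is at most $(1+T)^k<\kappa$. In both cases Eq. (1) fails and nobody uploads.

Draw the first $k$ coordinates of $\theta_\star$ uniformly from $\{\pm\frac12\sqrt{k/\tau}\}$ and set the others to zero. Then $\|\theta_\star\|\le1$. Flipping one coordinate changes each mean reward by $1/\sqrt\tau$. The two laws of a client's history thus have KL divergence at most $1/2$, and total variation at most $1/2$ by Pinsker's inequality.

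So at each step, each of the $k$ coordinates of the arm has the wrong sign with probability at least $1/4$. A wrong sign costs $1/\sqrt\tau$. The total regret is at least $nk\sqrt\tau/4\ge k\sqrt{nT}/6$, since $\tau\geq T/(2n)$. ∎

## Appendix B. Proof of Theorem 3

We need three lemmas, which are also used for Theorem 5.

**Lemma 11 (Instantaneous Regret Bound).** *Suppose the mechanism depends only on Gram matrices, and all levels lie in a fixed subset of $[1/4,1/2]$ of size at most $d$. With probability at least $1-1/T$, for all $t$,*
$$r_t^2\le448\,(z_{i_t}+L)\,\phi_t,$$
*where $z_{i_t}$ is evaluated before step $t$.*

*Proof.* The increments $W_s(1)-W_s(1/2)$ and the paths $W_s|_{[0,1/2]}$, for $s\le T$, are mutually independent. Reveal them one at a time: the increment at step $s$, and the path when sample $s$ is uploaded. Arms depend only on revealed pieces, and triggers and uploads depend only on arms. Hence the revealed pieces determine which piece comes next and its vector $x_s$. Conditionally on them, that piece has its original law.

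Fix a client $i$ and a possible level $w$. Assign regressors and noises as follows:

- an increment of client $i$ gets regressor $x_s/\sqrt2$ and noise $\sqrt2\,(W_s(1)-W_s(1/2))$;
- a path gets regressor $\sqrt w\,x_s$ and noise $W_s(w)/\sqrt w$;
- every other piece gets regressor zero.

Whenever $w_i=w$, the resulting covariance matrix and ridge estimator are $\hat V_i$ and $\hat\theta_i$. Apply Lemma 9 with $\zeta=T^{-3}$ and take a union bound over the at most $Nd\le T^2$ pairs $(i,w)$. With probability at least $1-1/T$, we always have $\|\hat\theta_i-\theta_\star\|_{\hat V_i}\le\alpha_i$. Optimism then gives $r_t\le2\alpha_i\|x_t\|_{\hat V_i^{-1}}$ for $i=i_t$.

Since $A_i\preceq O_i\preceq G+A_i$, we have $\frac14(\bar G+A_i)\preceq\hat V_i\preceq\bar G+A_i$. The upper bound gives $\alpha_i^2\le14(z_i+L)$. The lower bound, together with $u\le2\log(1+u)$ on $[0,1]$, gives $\|x_t\|^2_{\hat V_i^{-1}}\le8\phi_t$. ∎

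The failure event adds at most $2$ to the expected regret. By the Cauchy–Schwarz inequality,
$$\mathbb ER_T\le2+\sqrt{448\,T\,\mathbb E\Psi},\qquad \Psi=\sum_t(z_{i_t}+L)\phi_t. \tag{2}$$
There are at most $N\sum_t\phi_t$ rounds, so
$$C_T=O\Big(N^2d^2\sum_t\phi_t\Big). \tag{3}$$

For $\rho\ge1$, call the state *$\rho$-balanced* if at most $\rho$ clients can be marked *heavy* so that the remaining, *light*, clients satisfy $\sum_{i\text{ light}}A_i\preceq\rho\bar G$. We treat time $0$ as the end of a round.

**Lemma 12 (Potential Bound).** *Let a round end at time $s\le s'$. Suppose every round in $[s,s']$ ends in a $\rho$-balanced state. Then for every set $U$ of clients,*
$$\sum_{s<t\le s',\ i_t\in U}\phi_t\le45\rho\,F(G+A_U),$$
*where the right side is evaluated at the end of step $s'$.*

*Proof.* Let $g_i=F(G+A_i)-F(G)\ge0$. Playing $x_t$ increases $g_{i_t}$ by $\phi_t$. By Lemma 8(a), an upload increases no $g_i$.

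**Effect of an upload.** Let $S$ upload in a $\rho$-balanced state. Put $\bar G'=\bar G+A_S$ and $\Gamma=F(G+A_S)-F(G)$. We claim that $\sum_ig_i$ decreases by at most $3\rho\Gamma$.

For $i\in S$, the decrease is $g_i\le\Gamma$. For $i\notin S$, it is
$$\Gamma-[F(G+A_S+A_i)-F(G+A_i)]\le\Gamma.$$
So the heavy clients contribute at most $\rho\Gamma$.

For a light client, let $P_i=A_i^{1/2}\bar G^{-1}A_i^{1/2}$ and $Q_i=A_i^{1/2}\bar G'^{-1}A_i^{1/2}\preceq P_i$. If $i\notin S$, its decrease is $F(P_i)-F(Q_i)\le\operatorname{tr}(P_i-Q_i)$. If $i\in S$, there is an additional decrease $F(Q_i)\le\operatorname{tr}Q_i$. So the light clients contribute at most
$$\rho\operatorname{tr}\big(\bar G(\bar G^{-1}-\bar G'^{-1})\big)+\operatorname{tr}(A_S\bar G'^{-1})=(\rho+1)\operatorname{tr}(A_S\bar G'^{-1})\le(\rho+1)\Gamma,$$
where the last step uses the concavity of $F$. This proves the claim.

**Between rounds.** Let $h_i$ be client $i$'s sum of $\phi_t$ since the last round. Let $A_i$ and $A_i'$ be its unshared Gram matrices then and now. The trigger ensures $\sum_ih_i\le1+\log2<2$. Lemma 8(b) gives $A_i'\preceq e^{h_i}A_i+(e^{h_i}-1)\bar G$. Hence
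$$\sum_{i\text{ light}}A_i'\preceq e^2(\rho+1)\bar G\preceq15\rho\bar G.$$
Uploads enlarge $G$ and shrink the $A_i$, so they preserve balance. Every state from $s$ to $s'$ is therefore $15\rho$-balanced.

**Summation.** Append an imaginary upload by $U$ after step $s'$. It leaves $g_i=0$ for all $i\in U$, so the total increase of these $g_i$ is at most their total decrease. By the claim, that decrease is at most $45\rho$ times the total growth of $F(G)$. ∎

Both mechanisms end each round with no stable set. Both release data at precision at least $1/4$, and both have $V_i\preceq\bar G+A_i$. By Lemma 8(a), at the end of a round every nonempty set $S$ therefore contains a client $i$ with
$$F\big(G+A_i+\tfrac14A_{S\setminus\{i\}}\big)-F(G+A_i)\le\log\kappa. \tag{4}$$
(Discard the members with $A_i=0$ first. If none remain, Eq. (4) is trivial.) By concavity, the same client satisfies
$$F(G+A_S)\le z_i+4\gamma. \tag{5}$$

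**Lemma 13 (Unraveling).** *At the end of every round, the state is $9mL$-balanced.*

*Proof.* Marking every client heavy shows that the state is $N$-balanced. It remains to show that it is $9\kappa L$-balanced.

By Lemma 8(b), Eq. (4) implies $A_S\preceq4\kappa(\bar G+A_i)$. Apply this to $S=[N]$, give the resulting client the label $N$, remove it, and repeat. Put $\tilde A_k=\bar G^{-1/2}A_k\bar G^{-1/2}$ and $\Sigma_k=\sum_{j\le k}\tilde A_j$. Then
$$\Sigma_k\preceq4\kappa(I+\tilde A_k)\qquad\text{for all }k.$$

The norms $\mu_k=\|\Sigma_k\|$ are nondecreasing and at most $T$. Mark client $k$ heavy if $\mu_k>8\kappa$. The light clients then satisfy $\sum A_k\preceq8\kappa\bar G$.

Suppose $\mu_{k-1}>8\kappa$, and let $v$ be a top unit eigenvector of $\Sigma_{k-1}$. Then
$$v^\top\tilde A_kv\ge\frac{\mu_{k-1}}{4\kappa}-1\ge\frac{\mu_{k-1}}{8\kappa},\qquad\text{so}\qquad \mu_k\ge\Big(1+\frac1{8\kappa}\Big)\mu_{k-1}.$$
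Since $\log(1+\frac1{8\kappa})\ge\frac1{9\kappa}$, at most $1+9\kappa\log T\le9\kappa L$ clients are heavy. ∎

**Regret and Communication Cost.** Lemmas 12 and 13, with $U=[N]$, give $\sum_t\phi_t=O(dmL^2)$. Since $z_i\le dL$, we get $\Psi=O(d^2mL^3)$. Eqs. (2) and (3) complete the proof of Theorem 3. ∎

## Appendix C. Proof of Theorem 4

Let $u=\log(d^{1/J}n)$. Then $u>2$ and $\log\kappa\ge u+3$. If $d<u+3$, case 2 of Lemma 10 already gives the claim, so assume $d\ge u+3$. We build an instance with more stages than the server can afford exchanges.

**Instance.** Set
$$K=(d-1)J,\quad \tau=\Big\lfloor\frac T{Kn}\Big\rfloor,\quad \xi=\frac1{2(u+3)},\quad \Delta_\ell=\frac{n^{-(\ell-1)/2}}{2\sqrt d},\quad c_\ell=\frac{\xi}{\Delta_\ell\sqrt\tau}.$$
Note that $\xi\le1/10$ and $\tau\ge dn^{J-1}$. Since $n\ge9$, we also have $\sum_{\ell'>\ell}\Delta_{\ell'}\le\Delta_\ell/2$.

Draw independent uniform signs $\sigma_{j,\ell}$ for $j<d$ and $\ell\le J$. Let $\theta_{\star,j}=\sum_\ell\sigma_{j,\ell}\Delta_\ell$ for $j<d$, and let $\theta_{\star,d}=1/2$. Then $\|\theta_\star\|^2\le9/16+1/4<1$.

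There are $K$ stages $(j,\ell)$, in lexicographic order. In stage $(j,\ell)$, each of $n$ clients plays $\tau$ steps with arms $\pm v_{j,\ell}$, where
$$v_{j,\ell}=c_\ell\Big(e_j-2e_d\sum_{\ell'<\ell}\sigma_{j,\ell'}\Delta_{\ell'}\Big).$$
The remaining steps have arm set $\{0\}$. The arms are admissible because
$$\|v_{j,\ell}\|^2\le2c_\ell^2=8\xi^2dn^{\ell-1}/\tau\le1.$$
Moreover, $v_{j,\ell}^\top\theta_\star=c_\ell\sum_{\ell'\ge\ell}\sigma_{j,\ell'}\Delta_{\ell'}$. So the best arm is $\sigma_{j,\ell}v_{j,\ell}$, and the other arm has regret at least $c_\ell\Delta_\ell=\xi/\sqrt\tau$.

**Number of Quiet Stages.** The Gram matrix of all samples has trace at most $8\xi^2d^2\sum_{\ell\le J}n^\ell\le9\xi^2d^2n^J$. By Lemma 8(c), at all times
$$F(G)\le d\log(1+9\xi^2dn^J)\le d\log(dn^J)=dJu.$$
Under full disclosure, Eq. (1) reads $F(G+A_S)\ge F(G+A_i)+\log\kappa$. Each exchange with an upload thus increases $F(G)$ by at least $u+3$.

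Call a stage *quiet* if no upload follows any of its steps. The number of quiet stages is always at least
$$(d-1)J-\frac{dJu}{u+3}=J\Big(\frac{3d}{u+3}-1\Big)\ge\frac{2dJ}{u+3}\ge4\xi K.$$

**Regret in Quiet Stages.** Fix a stage $(j,\ell)$ and a step in it, and condition on all signs except $\sigma_{j,\ell}$. The arm sets and Gram matrices through this stage are now deterministic. Multiply each reward by the sign of the arm played. The results are independent unit-variance Gaussians whose means do not depend on the protocol.

Let $Z$ consist of all random coins, these normalized rewards from all earlier stages, and the active client's earlier normalized rewards in this stage. Until the first upload of the stage, the server sees no reward from the stage. So the event $E$ that the stage is quiet is a function of $Z$. On $E$, the arm played is also a function of $Z$. Neither function depends on $\sigma_{j,\ell}$.

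Let $P_\pm$ be the law of $Z$ when $\sigma_{j,\ell}=\pm1$. Flipping this sign shifts the means in stage $(j,\ell')$ by $2c_{\ell'}\Delta_\ell$ for $\ell'\le\ell$. It does not affect stages with smaller $j$. Therefore
$$\mathrm{KL}(P_+\|P_-)\le2\xi^2\Big(1+n\sum_{h\ge1}n^{-h}\Big)\le8\xi^2,$$
and the total variation distance is at most $2\xi$.

Let $E_\pm$ be the event that $E$ holds and the client plays $\pm v_{j,\ell}$. The probability of playing the wrong arm is at least
$$\tfrac12\big(P_+(E_-)+P_-(E_+)\big)\ge\tfrac12\big(\Pr(E)-2\xi\big).$$
Average over the other signs and sum over all steps. Since the expected number of quiet stages is at least $4\xi K$,
$$\mathbb ER_T\ge n\tau\cdot\frac\xi{\sqrt\tau}\cdot\frac{4\xi K-2\xi K}2=\xi^2Kn\sqrt\tau\ge\xi^2\sqrt{KnT/2}.$$
Some choice of signs attains this average. As $K\ge d/2$ and $u\le\log(dn)$, the theorem follows. ∎

## Appendix D. Proof of Theorem 5

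We first show that the reserve is never exhausted, that it covers every purchase, and that few clients are dominant.

**Lemma 14 (Reserve).** *All levels stay at most $1/2$.*

*Proof.* Since $F(G)\le dL$, the quantity inside the ceiling that defines $\delta$ is at least $1$. So at every purchase,
$$\delta\le\frac{16\gamma L^2}{F(G)}\le\frac{16\gamma L^2}{H}=\frac1{8L}.$$
A purchased group has $\operatorname{tr}(\bar G^{-1}A_S)\ge1$. By Lemma 8(c), each purchase increases $F(G)$ by at least $\log2$. Purchases occur only when $F(G)\in[H,dL]$. If there are any, then
$$\sum_{\text{purchases}}\delta\le16\gamma L^2\Big(\frac1H+\frac{\log(dL/H)}{\log2}\Big)\le32\gamma L^3=\frac H4.$$

Let $\Lambda=\sum_ie^{8L(w_i-1/4)}$, which starts at $N$. The chosen group carries at most a $1/q$ fraction of $\Lambda$. Also $e^{8L\delta}-1\le16L\delta$, because $8L\delta\le1$. So a purchase increases $\log\Lambda$ by at most $16L\delta/q$. At all times,
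$$8L\big(w_i-\tfrac14\big)\le\log\Lambda\le\log N+\frac{16L}q\cdot\frac H4\le2L.\qquad∎$$

The levels thus lie in $\{1/4+j/d: j\in\mathbb Z\}\cap[1/4,1/2]$. This set has at most $d$ elements, so Lemma 11 applies.

**Lemma 15 (Individual Rationality).** *Every exchange satisfies Eq. (1).*

*Proof.* Covariance matrices only grow during the loop, and each client uploads at most once. It therefore suffices to check the iteration in which a client uploads. A barter satisfies Eq. (1) by definition.

Consider a client $i$ in a purchase. It is not dominant, and $z_i\ge F(G)\ge H$. Hence $z_i-F(O_i)>\epsilon z_i\ge F(G)/(8L)$.

Let $M=(I+O_i)^{-1/2}G_{-i}(I+O_i)^{-1/2}$. Then $\operatorname{tr}M\le T$ and $F(M)=z_i-F(O_i)$. By Lemmas 14 and 8(d),
$$\log\frac{\det V_i'}{\det V_i}\ge F\big((w_i+\delta)M\big)-F(w_iM)\ge\frac{\delta F(G)}{8L^2}\ge\gamma>\log\kappa.\qquad∎$$

**Lemma 16 (Dominant Clients).** *At the end of every round, at most $9L^2$ clients are dominant. If in addition $F(G)\ge H$, the state is $9H$-balanced.*

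*Proof.* Suppose $i\ne j$ are dominant and $z_i\le z_j\le(1+\epsilon)z_i$. Put $M=O_i+O_j$. Concavity gives
$$F(M/2)\ge\tfrac12\big(F(O_i)+F(O_j)\big)\ge(1-\epsilon)z_i.$$
Lemma 8(d) gives $F(M)\ge(1+4\epsilon)F(M/2)$. Since $G+A_i+A_j\succeq M$,
$$F(G+A_i+A_j)\ge(1+4\epsilon)(1-\epsilon)z_i\ge(1+2\epsilon)z_i\ge z_j+\epsilon H.$$
But $\epsilon H=16\gamma L^2>4\gamma$, which contradicts Eq. (5) for $S=\{i,j\}$.

The values $z_i$ of the dominant clients thus lie in $[H,dL]$ and are separated by factors exceeding $1+\epsilon$. There are at most $1+9L\log d\le9L^2$ of them.

If $F(G)\ge H$, the loop stopped because the non-dominant clients have $\sum a_i<2q$. Mark as heavy the dominant clients and those with $a_i=1$. There are at most $9L^2+2q\le9H$ of them. The others satisfy $\sum\operatorname{tr}(\bar G^{-1}A_i)<2q$, and hence $\sum A_i\preceq2q\bar G$. ∎

**Regret.** Since $G+A_i\succeq O_i$, Lemma 8(a) gives, for every client $i$,
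$$\sum_{t:\,i_t=i}\phi_t\le F(O_i)\le dL. \tag{6}$$
So $\Psi=O(Nd^2L^2)$, and Eq. (2) gives the bound $O(d\sqrt{NT}L)$.

For the main bound, let $t_0\ge0$ be the last time at which a round ends with $F(G)<H$. Let $t_1$ be the time of the next round, or $T$ if there is none. Let $X$ be the set of clients with $F(O_i)\ge8LH$ at time $t_0$. We divide the steps into four classes.

*Steps $t\le t_0$ with $i_t\in X$.* At time $t_0$, each $i\in X$ has $z_i\ge8LH$. By subadditivity,
$$z_i\le F(O_i)+F(G)\le F(O_i)+H\le F(O_i)+\epsilon z_i.$$
So $i$ is dominant, and $|X|\le9L^2$ by Lemma 16. By Eq. (6), these steps have $\sum\phi_t=O(dL^3)$. They contribute $O(d^2L^4)$ to $\Psi$.

*Steps $t\le t_0$ with $i_t\notin X$.* Let $U=[N]\setminus X$, which we may assume is nonempty. Up to time $t_0$, each $i\in U$ has $z_i\le F(O_i)+H\le9LH$. Eq. (5) then gives $F(G+A_U)\le10LH$ at time $t_0$. By Lemmas 12 and 13, these steps have $\sum\phi_t=O(mL^2H)$. They contribute $O(mL^3H^2)$ to $\Psi$.

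*Steps $t_0<t\le t_1$.* The trigger gives $\sum\phi_t<2$. These steps contribute $O(dL)$.

*Steps $t>t_1$.* Every round from $t_1$ on ends with $F(G)\ge H$. By Lemmas 12 and 16, these steps have $\sum\phi_t=O(dLH)$. They contribute $O(d^2L^2H)$.

Substituting $H=128\gamma L^3$ gives
$$\Psi=O(d^2\gamma L^5+m\gamma^2L^9),$$
and Eq. (2) yields the regret bound.

**Communication Cost.** The four classes together give $\sum_t\phi_t=O(\gamma(d+m)L^5)$. Eq. (3) completes the proof. ∎

## Appendix E. Proof of Theorem 6

Since $T\ge Nd^2$, the condition $\tau\ge k^2$ of Lemma 10 holds for all $k\le d$ and $n\le N$. We use each of its three cases.

1. Taking $(k,n)=(d,1)$ gives $R^\star\ge d\sqrt T/6$. This settles the case $D=0$.
2. For $D>0$, take $k=1$ and $n=\min\{N,\lceil D\rceil\}$. Then $m/2\le n<\kappa$, so $R^\star\ge\sqrt{mT}/9$.
3. Let $k=\min\{d,\lfloor(\log\kappa)/L\rfloor\}$. If $k\ge1$, taking $n=N$ gives $R^\star\ge k\sqrt{mT}/6$.

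For the last value of $k$, we have $\min\{d,\lceil\gamma/L\rceil\}\le k+2$. The largest of the three bounds therefore has the claimed order. ∎
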